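# Logarithmic spirals and the critical dimension for time-optimal control in a ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study time-optimal problems for smooth systems on an $n$-dimensional manifold that are affine in a control with values in the $k$-dimensional ball, $2\le k<n$. We show that $(k+1)(k+2)/4$ is a critical dimension. Below it, all time-optimal controls of a generic system have one-sided limits at every instant and, except possibly for four pairs $(n,k)$, are smooth outside a finite set. From this dimension on, an open set of systems has time-optimal controls that rotate infinitely many times, as on a logarithmic spiral. For generic systems with $n=3$, $k=2$ we prove that time-optimal controls have finitely many discontinuities and that, near a discontinuity of the second kind, they turn at most at the logarithmic rate.

*Key words:* time-optimal control, control in a ball, generic system, blow-up, logarithmic spiral.

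*Mathematics Subject Classification:* 49K15, 49N60, 34H05.

## 1. Introduction

Controls with values in a Euclidean ball appear whenever the magnitude of a force is bounded and its direction is free. Thrust in space flight and the force on the base of a spherical pendulum are examples. In such problems the Pontryagin maximum principle gives a smooth control as long as a vector-valued switching function does not vanish. The regularity of optimal controls is therefore decided at the zeros of this function.

At such a zero the control may have no limit. In the Fuller problem with control in a disc, Zelikin and Borisov [15] and Chukanov and Milyutin [7] found optimal logarithmic spirals, along which the control makes infinitely many turns in finite time. Manita and Ronzhina [12] proved that these spirals survive in the linearized problem of the inverted spherical pendulum. Spiral extremals were then found for a class of Hamiltonian systems with a second-order singular extremal [14]. In all these cases many Lie brackets vanish at once. It is natural to ask in which dimensions optimal spirals withstand all small perturbations of the system, and in which dimensions generic optimal controls are piecewise smooth.

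For a scalar control, Kupka [11] showed that chattering extremals are stable in sufficiently high dimension. For a control in a triangle, stable chaotic extremals were found in [16]. For a ball, Agrachev and Biolo [1, 2] proved that discontinuities are isolated jumps under a nondegeneracy condition on the brackets, and they gave sufficient conditions for the optimality of such jumps [3]. A borderline case with two inputs was studied by Orieux and Roussarie [13]. Boarotto, Chitour and Sigalotti [6] proved that, for even $k$ and generic everywhere independent vector fields, discontinuities can accumulate only to a finite order. These results do not decide whether all time-optimal controls of a generic system are piecewise smooth, even for $n=3$, $k=2$.

In the present paper we prove that, for $2\le k<n$, time-optimal controls of generic systems have no discontinuities of the second kind if and only if
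$$4n<(k+1)(k+2).$$
In all other dimensions logarithmic spirals are a stable obstruction. For $k=2,3,4,5,6$ they first appear at $n=3,5,8,11,14$.

The mechanism can be seen in the following system on $\mathbb R\times\mathbb C$, which is affine in $u$, $|u|\le1$:
$$\dot x=u,\qquad \dot\tau=1-\tfrac12\bigl|\tau u-(1+i\sqrt6)x\bigr|^2-\tfrac12\tau^2(1-|u|^2).$$
Since $\dot\tau\le1$, the spiral $\tau=t$, $x=t\,|t|^{i\sqrt6}/(1+i\sqrt6)$ is time-optimal. Its switching function has order $t^2$, whereas for the pendulum it has order $t^4$. The singularity is thus much less degenerate.

Our second-order condition comes from a penalization argument of the type used by Arutyunov [5], and we test it on variations that go back to Goh [8]; see also [4, Ch. 20]. The spirals are constructed by the blow-up scheme of [15, 16, 12]. Their optimality is proved by a direct estimate.

## 2. Problem formulation

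Let $M$ be a smooth manifold of dimension $n$, and let $2\le k<n$.

*Problem 1 (P1).*
$$T\to\min,\qquad \dot q=f_0(q)+\sum_{i=1}^k u_if_i(q),\qquad |u|\le1,\qquad q(0)=q_-,\quad q(T)=q_+ .$$

The fields $f_0,\dots,f_k$ are $C^\infty$ and need not be independent. Systems carry the Whitney $C^\infty$ topology, and *generic* means belonging to an open dense set. Controls are measurable and are identified if they agree almost everywhere. Their limits are essential limits. A discontinuity is *of the second kind* if a one-sided limit does not exist.

For $X\in\mathbb R^{k+1}$ put $f_X=\sum X_af_a$. For a nonzero covector $\lambda\in T_q^*M$ put
$$h_a=\lambda(f_a),\qquad h=(h_1,\dots,h_k),\qquad F(X,Y)=\lambda([f_X,f_Y]).$$
We split the skew form $F$ into a vector $b\in\mathbb R^k$ and a skew matrix $C$:
$$\langle b,y\rangle=F((1,0),(0,y)),\qquad \langle Cx,y\rangle=F((0,x),(0,y)).$$
Along a solution $\lambda(t)$ of the adjoint equation we have
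$$\dot h=b+Cu. \tag{1}$$

We call $\lambda$ *null* if $h=0$ and $F=0$. These are $k(k+3)/2$ equations on the space of rays in $T^*M$, which has dimension $2n-1$. This count is the source of the critical dimension.

We identify $\mathbb R^2$ with $\mathbb C$, and write $A\lesssim B$ for $A\le \mathrm{const}\cdot B$.

## 3. Time-optimal problem. Main results

**Theorem 1.** *Let $4n<(k+1)(k+2)$. For a generic system, every time-optimal control has one-sided limits at every instant. If $(n,k)$ is not one of the pairs*
$$(4,3),\quad(6,4),\quad(7,4),\quad(10,5),$$
*then every time-optimal control of a generic system is also $C^\infty$ outside a finite set.*

**Theorem 2.** *Let $4n\ge(k+1)(k+2)$. There is a nonempty open set $\mathcal U$ of systems with the following property. For each system in $\mathcal U$ and suitable $q_\pm$, Problem 1 has a unique optimal control. This control is smooth except at one interior instant $t^*$, and*
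$$u(t)=\gamma\bigl(\log|t-t^*|+c_\pm\bigr)+O(|t-t^*|^\sigma),\qquad t\to t^*\pm0. \tag{2}$$
*Here $\sigma>0$, and $\gamma$ is a periodic parametrization of a smooth embedded circle in $S^{k-1}$.*

*If $k=2$, one can choose $\mathcal U$ and nonempty open sets $O_\pm\subset M$ so that this holds for all systems in $\mathcal U$ and all $q_\pm\in O_\pm$.*

**Theorem 3.** *Let $n=3$, $k=2$. For a generic system, every time-optimal control is $C^\infty$ outside a finite set. At each exceptional instant $t^*$, either the control has one-sided limits, or $q(t^*)$ belongs to a closed discrete set depending only on the system and $|\dot u(t)|\lesssim|t-t^*|^{-1}$ near $t^*$.*

For the four pairs in Theorem 1 we do not know whether the number of jumps is generically finite. Theorem 3 bounds the rate of rotation. It does not assert that every discontinuity of the second kind has the form (2).

### 3.1. Optimal solutions and singular points

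In this subsection the system is arbitrary and $u$ is a time-optimal control.

Choose a chart centred at $q_+$ and regard a covector $\nu$ at $q_+$ as a linear function. Let $\lambda(t)$ solve the adjoint equation with $\lambda(T)=\nu$. The Volterra expansion of the endpoint map [4] is
$$\nu\,\mathrm{End}(u+v)=\int\langle h,v\rangle\,dt+\iint_{s<t}K(s,t)[v(s),v(t)]\,ds\,dt+O(\|v\|_\infty^3).$$
Here $K(s,t)[x,y]=(g^s_xg^t_y\nu)(q_+)$, where $g^t_x$ is the field $f_{(0,x)}$ transported by the reference flow from time $t$ to time $T$. The kernel $K$ is Lipschitz, and
$$K(t,t)[x,y]-K(t,t)[y,x]=\langle C(t)x,y\rangle. \tag{3}$$

Put $P=I-uu^{\top}$ and $\rho=\langle h,u\rangle$. For $\xi\in L^\infty([0,T],\mathbb R^k)$ the control
$$u_\xi=\frac{u+P\xi}{\sqrt{1+\langle P\xi,\xi\rangle}}$$
is admissible. The linear term of $\nu\,\mathrm{End}(u_\xi)$ is $\int\langle h,P\xi\rangle\,dt$, and the quadratic term is
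$$Q(\xi)=-\frac12\int\rho\,\langle P\xi,\xi\rangle\,dt+\iint_{s<t}K(s,t)[P\xi(s),P\xi(t)]\,ds\,dt .$$

**Lemma 1.** *There is $\nu\ne0$ such that $h=\rho u$ and $\rho=|h|$ almost everywhere, and $Q$ is not positive definite on any subspace of dimension $n+1$.*

*Proof.* Let $L\subset L^\infty$ be a finite-dimensional subspace. For $\xi$ in a small closed ball of $L$, let $\Phi_\varepsilon(\xi)$ be the position at time $T-\varepsilon$ under the control $u_\xi$. By optimality $\Phi_\varepsilon$ has no zeros for $\varepsilon>0$. Also $\Phi_\varepsilon\to\Phi_0$ in $C^2$ as $\varepsilon\to0$.

Let $\xi_\varepsilon$ minimize $|\Phi_\varepsilon(\xi)|+|\xi|^4$. Then $\xi_\varepsilon\to0$. Put $\nu_\varepsilon=-\Phi_\varepsilon/|\Phi_\varepsilon|$, evaluated at $\xi_\varepsilon$. At this point $\nu_\varepsilon D\Phi_\varepsilon=o(1)$, and $\nu_\varepsilon D^2\Phi_\varepsilon\le o(1)$ on $\ker D\Phi_\varepsilon$, which has codimension at most $n$. In the limit we obtain a unit covector $\nu$ for which the linear term vanishes on $L$ and $Q|_L$ has at most $n$ positive eigenvalues.

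The sets of such $\nu$ are compact and decrease as $L$ grows, so they have a common point. For this point $Ph=0$ almost everywhere. Hence $h=\rho u$, and $|u|=1$ where $h\neq0$.

If $\rho\le-\delta<0$ on a set of positive measure, take a subset of small positive measure. The form $Q$ is positive definite on the infinite-dimensional space of all $\xi\perp u$ supported there, a contradiction. Thus $\rho=|h|$. ∎

We fix this lift. Where $h\ne0$, it solves the smooth Hamiltonian system of $h_0+|h|$, so $u=h/|h|$ is $C^\infty$ there.

For a unit vector $e$, let $\mathcal P_e$ be the set of forms $F$ with
$$b=-a,\qquad Cx=\langle e,x\rangle a-\langle a,x\rangle e,\qquad 0\ne a\perp e .$$
Let $\mathcal P$ be the union of these sets. Then $\dim\mathcal P_e=k-1$ and $\dim\mathcal P=2k-2$.

**Lemma 2.** *Let $h(t^*)=0$ and $F(t^*)\ne0$, and let $b,C$ be taken at $t^*$. Then $F(t^*)$ has rank two. The control has one-sided limits at $t^*$, and they are unit vectors at which*
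$$V(v)=(I-vv^\top)(b+Cv)$$
*vanishes. Moreover, one of the following holds:*

*(a) $b+Cv\ne0$ for all $|v|\le1$, and $t^*$ is an isolated zero of $h$;*

*(b) $F(t^*)\in\mathcal P_e$ for some $e$, and $u(t)\to e$ as $t\to t^*$.*

Under the inequality in (a), the existence of the limits is known [2, Theorem 3.4].

*Proof.* If $C=0$, then $\dot h=b+O(|t-t^*|)$ with $b\neq 0$, and all assertions are clear. Let $C\neq0$, and fix one side of $t^*$.

*Step 1. Loops.* A *move* is a sequence $\xi_j$ with the following properties. Each $\xi_j$ is supported in a compact interval on the chosen side that does not contain $t^*$, and these intervals tend to $t^*$. The functions $v_j=P\xi_j$ are bounded in $L^1$, and $\int v_j$ has a limit, called the *displacement*. The *gain* of the move is the lower limit of
$$G(\xi_j)=\int\langle Cw_j,v_j\rangle\,dt-\int\rho\langle P\xi_j,\xi_j\rangle\,dt,\qquad w_j(t)=\int_0^tv_j .$$

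A move with zero displacement cannot have positive gain. Indeed, (3) gives $2Q(\xi_j)=G(\xi_j)+o(1)$. The cross terms of $Q$ between members with disjoint intervals tend to zero. So $n+1$ such members would contradict Lemma 1.

Take two moves with displacements $a,c$ and finite gains $g_a,g_c$, and let $\varepsilon\in\mathbb R$. Passing to subsequences, we perform their multiples with displacements $\varepsilon a,\ c,\ -\varepsilon a,\ -c$ on disjoint intervals, in this order. The resulting move has zero displacement, and its gain is at least
$$2\varepsilon\langle Ca,c\rangle+2\varepsilon^2g_a+2g_c .$$
Since $\varepsilon$ is arbitrary,
$$g_c=0\quad\Longrightarrow\quad\langle Ca,c\rangle=0. \tag{4}$$

*Step 2. Moves with zero gain.* Since $\rho\lesssim|t-t^*|$, there are intervals $J_j$ as above and numbers $\varepsilon_j>0$ with
$$S_j=\int_{J_j}\frac{dt}{\rho+\varepsilon_j}\to\infty .$$
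Parametrize $J_j$ by $s\in[0,1]$, where $ds=dt/(S_j(\rho+\varepsilon_j))$. Along a subsequence the matrices $P$, as functions of $s$, converge weakly-$*$.

Choose a Lebesgue point of the limit. Shrink the intervals towards this point slowly enough, and renormalize $S_j$ and $s$. We can thus arrange that still $S_j\to\infty$, and that $\int_0^sP\,ds\to s\bar P$ uniformly for a constant matrix $\bar P$. As $0\le\bar P\le I$ and $\operatorname{tr}\bar P\ge k-1$, the rank of $\bar P$ is at least $k-1$.

For $\eta\in\mathbb R^k$ take $\xi_j=\eta/(S_j(\rho+\varepsilon_j))$ on $J_j$. The paths $w_j(s)$ are uniformly Lipschitz and converge to the straight path $s\bar P\eta$, so the first term of $G$ tends to zero. The second term is at most $|\eta|^2/S_j$ in absolute value. Hence every vector in the range of $\bar P$ is the displacement of a move with zero gain.

By (4), the form $\langle Cx,y\rangle$ vanishes on this range. Since $C\ne0$, the range is a hyperplane $e^\perp$, $|e|=1$. Therefore $Cx=\langle e,x\rangle a-\langle a,x\rangle e$ with $0\ne a\perp e$. Also $\int_0^1(1-\langle u,e\rangle^2)\,ds\to0$. After changing the sign of $e$ if necessary, $e$ is an essential cluster value of $u$ at $t^*$.

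*Step 3. We have $V(u(t))\to0$.* Almost everywhere on the zero set of $h$, equation (1) gives $V(u)=O(|t-t^*|)$. Suppose that $\rho(t_j)>0$, $t_j\to t^*$, $u(t_j)\to e'$ and $V(e')\neq0$.

Starting from $t_j$, use the time $s$ with $dt=\rho\,ds$. Then
$$\frac{d\log\rho}{ds}=O(1),\qquad \frac{du}{ds}=V(u)+o(1).$$
So $s\in[0,1]$ corresponds to intervals tending to $t^*$ on which $\rho>0$, and $u(s)$ converges to a nonconstant curve on the sphere. Consequently the matrices $\Gamma_j=\int_0^1P\,ds$ have a positive definite limit.

For any $a'\in\mathbb R^k$, the functions $\xi_j=\Gamma_j^{-1}a'/\rho$ on these intervals form a move with displacement $a'$ and finite gain. By (4), $C$ annihilates $e^\perp$. This is impossible for a nonzero skew matrix.

*Step 4. Conclusion.* By Steps 2 and 3, $V(e)=0$, so $b+Ce=\mu e$ for some $\mu$. Thus $F$ vanishes on the hyperplane spanned by $(1,e)$ and $\{0\}\times e^\perp$, and it has rank two. Further,
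$$b+Cv=(\mu-\langle a,v\rangle)\,e-(1-\langle e,v\rangle)\,a .$$
It follows that the zeros of $V$ in the ball are the vectors $e\cos\theta+(a/|a|)\sin\theta$ with
$$\mu\sin\theta=|a|(1-\cos\theta).$$

If $\mu=0$, then $F\in\mathcal P_e$ and the only zero is $e$. Step 3, applied on each side of $t^*$, gives (b).

If $\mu\ne0$, the convex set $\{b+Cv:|v|\le1\}$ does not contain the origin. By (1), some component of $h$ is strictly monotone near $t^*$, so the zero is isolated. On each side $u$ is then continuous and approaches the two-point zero set of $V$. Hence it has a limit. ∎

### 3.2. Generic systems. Proof of Theorem 1

We use the following form of Thom's transversality theorem. Consider an intrinsic semialgebraic condition on a jet of the system at $q$ and a ray $\lambda\in T^*_qM$. Suppose that for each fixed $\lambda$ it defines a set of jets of codimension at least $2n$. Eliminating $\lambda$ and taking the closure leaves codimension at least $n+1$. Hence a generic system satisfies the condition at no pair $(q,\lambda)$.

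Fix $q$ and $\lambda$. Let $EX=f_X(q)$ and $d=\dim\ker E$. The values of the fields with $h=0$ and a given $d\ge1$ form a set of codimension at least
$$k+d(d-1)+1. \tag{5}$$
Indeed, if $h_0\ne0$ the codimension is at least $k+d(n-k-1+d)$, and if $h_0=0$ it is at least $k+1+d(n-k-2+d)$. For $d=0$ the codimension is at least $k$.

With the values fixed,
$$F(X,Y)=\lambda\, Df_Y\,EX-\lambda\, Df_X\,EY$$
is a linear function of the first derivatives. It ranges over all skew forms vanishing on $\ker E\times\ker E$, a subspace of codimension $\binom d2$. So a condition of codimension $c$ on $F$ imposes at least $c-\binom d2$ conditions on the jet.

In particular, null covectors have codimension at least $k(k+3)/2$. This is at least $2n$ exactly when $4n<(k+1)(k+2)$. In that case a generic system has no null covectors, and Lemma 2 proves the first assertion of the theorem.

For the second assertion, suppose that zeros of $h$ accumulate at $t^*$. Then case (b) of Lemma 2 holds. Put $U=(1,e)$. Since $u\to e$, the function $F(t)$ is differentiable at $t^*$, with derivative $\lambda([f_U,[f_X,f_Y]])$.

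At the neighbouring zeros $F$ has rank two, so this derivative is tangent to the manifold of forms of rank two. This means that
$$\lambda([f_U,[f_X,f_Y]])=0\qquad\text{for all }X,Y\in\ker F. \tag{6}$$
Note that $\dim\ker F=k-1$, and that $\mathcal P$ has codimension $\binom{k-1}2+1$.

Suppose that $EU\ne0$. The second derivatives enter (6) through
$$\lambda D^2f_Y(EU,EX)-\lambda D^2f_X(EU,EY),$$
and the covectors $\lambda D^2f_a(EU,\cdot)$ are arbitrary. As above, (6) imposes at least $\binom{k-1}2-\binom d2$ further conditions. By (5), the total codimension is at least
$$k+2\binom{k-1}2+1=(k-1)^2+2. \tag{7}$$

Suppose that $EU=0$, and first fix $e$. There are $n$ conditions on $f_0(q)$ and $k$ conditions $h=0$. The vectors $f_1(q),\dots,f_k(q)$ satisfy $d-1$ independent relations, which gives at least $(d-1)^2\ge\binom d2$ conditions. The inclusion $F\in\mathcal P_e$ gives at least $\binom{k+1}2-(k-1)-\binom d2$ more. Letting $e$ vary, we obtain codimension at least
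$$n+\binom k2+2. \tag{8}$$

When $4n\le k(k+3)$, the number (8) is at least $2n$. So is (7), for all $k\ge6$, and also for $k\le5$ outside the four listed pairs. Thus generically $h$ has finitely many zeros. Theorem 1 is proved. ∎

### 3.3. Model problem

We now assume that $4n\ge(k+1)(k+2)$. It is convenient to use one coordinate as the independent variable.

Let $(\tau,z)\in\mathbb R\times\mathbb R^{n-1}$ be local coordinates. Consider systems for which $d\tau(f_{(1,u)})>0$ for all $|u|\le1$. There is a unique positive multiple $\Lambda(q)$ of a Lorentz boost of $\mathbb R^{k+1}$ such that $d\tau(f_{\Lambda X})=X_0$. The relation
$$\Lambda(q)(1,v)=\ell(q,v)\,(1,u)$$
defines a projective automorphism $v\mapsto u$ of the ball. With $\tau$ as the time we have $dt/d\tau=\ell$, and *P1* becomes locally

*Problem 2 (P2).*
$$J=\int_{\tau_-}^{\tau_+}\ell(\tau,z,v)\,d\tau\to\min,\qquad \frac{dz}{d\tau}=g(\tau,z,v),\qquad |v|\le1,$$
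with fixed endpoints. Here $g=g_0+\sum v_ig_i$ and $\ell>0$ are affine in $v$.

Exchanging the roles of $t$ and $\tau$ shows that every such pair $(g,\ell)$ comes from a system. The correspondence is continuous in both directions. It therefore suffices to construct one pair near the origin, extend the corresponding system to $M$, and study the nearby pairs.

Put $m=n-k-1$ and $z=(x,y)\in\mathbb R^k\times\mathbb R^m$. On $\mathbb R^k=\mathbb C\oplus\mathbb R^{k-2}$ let
$$A=(1+i\alpha)\oplus2I,\qquad\alpha=\sqrt6 .$$
Our assumption on $n$ says precisely that $2m+1\ge\binom k2$. So there are skew matrices $B_l,D_l$, $l=1,\dots,m$, which together with $A-A^\top$ span $\mathfrak{so}(k)$. For $k=2$ we take $B_l=D_l=0$. The *model problem* is
$$\frac{dx}{d\tau}=v,\qquad\frac{dy_l}{d\tau}=\langle B_lx,v\rangle+\tau^lx_1,\qquad
\ell=1+\tfrac12|Ax|^2-\tau\langle Ax,v\rangle-\sum_ly_l\langle D_lx,v\rangle .$$

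For *P2* let $\psi=(p,\eta)$ be the adjoint variable. Write
$$\mathcal H=\langle\psi,g\rangle-\ell=h_0+\langle h,v\rangle .$$
Up to the end of Section 3.6, the letters $h,b,C$ refer to this problem. Again $dh/d\tau=b+Cv$, where $b$ and the skew matrix $C$ of Poisson brackets are functions of $(\tau,z,\psi)$. For the model,
$$\begin{aligned}
h&=p+\tau Ax+\sum_l(\eta_lB_l+y_lD_l)x,\\
b&=(I+A^\top)Ax+\dots,\\
C&=\tau(A-A^\top)+2\sum_l(\eta_lB_l+y_lD_l)+\dots,
\end{aligned}\tag{9}$$
where the dots denote terms of order at least two.

Hence the map $(h,b,C)$, with values in $\mathbb R^{2k}\times\mathfrak{so}(k)$, is a submersion at the origin. For every nearby problem its zero set is a nearby manifold $\mathcal N$ of dimension $2n-1-k(k+3)/2$.

### 3.4. Blowing up the singularity

Take a problem close to the model and a point of $\mathcal N$ close to the origin. Use $(\tau,h,\zeta)$ as coordinates, where $\zeta=(x,y,\eta)$, and measure $\tau$ and $\zeta$ from the chosen point. Put
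$$h=\tau^2H,\qquad\zeta=\tau Z,\qquad Z=(X,Y,N),\qquad s=-\log|\tau| .$$
With a prime for $d/ds$, the extremals satisfy
$$\tau'=-\tau,\qquad H'=2H-\frac{b+Cv}{\tau},\qquad Z'=Z-\frac{d\zeta}{d\tau},\qquad v=\frac H{|H|}. \tag{10}$$

The functions $b$ and $C$ are evaluated at $(\tau,\tau^2H,\tau Z)$, so they vanish when $\tau=0$. Hence (10) extends smoothly across $\tau=0$ in the region $H\ne0$. It depends continuously, in the $C^1$ topology on compact sets, on the problem and on the point of $\mathcal N$.

For the model and the origin, (9) shows that the restriction of (10) to $\tau=0$ is
$$\begin{aligned}
H'&=2H-(I+A^\top)AX-\Bigl(A-A^\top+2\sum_l(N_lB_l+Y_lD_l)\Bigr)v,\\
X'&=X-v,\qquad Y'=Y,\qquad N'=N .
\end{aligned}\tag{11}$$

### 3.5. Periodic solution

System (11) has the periodic solution
$$H=v=e^{-i\alpha s},\qquad X=\frac{e^{-i\alpha s}}{1+i\alpha},\qquad Y=N=0, \tag{12}$$
where $H$ and $X$ lie in $\mathbb C\subset\mathbb R^k$.

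**Lemma 3.** *As a solution of (10), the cycle (12) is hyperbolic. Its characteristic exponents are $-1$ with multiplicity $k$, $0$ and $3$ with multiplicity one, $1$ with multiplicity $2m$, and $4$ with multiplicity $k-1$.*

*Proof.* The equations in variations are block triangular. The variable $\tau$ gives the exponent $-1$, and $Y,N$ give the exponent $1$. In each direction of $\mathbb R^{k-2}$ we get
$$H'=2H-6X,\qquad X'=X-H,$$
with exponents $-1$ and $4$.

In the plane $\mathbb C$ put
$$H=e^{-i\alpha s}(1+r+i\vartheta),\qquad (I+A^\top)AX=e^{-i\alpha s}(2-i\alpha+\beta),$$
with $r,\vartheta$ real. To first order $v=e^{-i\alpha s}(1+i\vartheta)$. With $\partial=d/ds$ we obtain
$$(\partial-2-i\alpha)(r+i\vartheta)=-\beta+2\alpha\vartheta,\qquad(\partial-1-i\alpha)\beta=-(2+\alpha^2+i\alpha)\,i\vartheta .$$
Eliminating $\beta$ and separating real and imaginary parts gives
$$r''-3r'+(2-\alpha^2)r=0,\qquad\vartheta''-3\vartheta'=\alpha(2r'-3r).$$
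Since $\alpha^2=6$, the exponents are $-1,4,0,3$. ∎

We apply the invariant manifold theorem [9, Ch. IX], [10]. A hyperbolic cycle persists under $C^1$-small perturbations, and its local stable manifold varies continuously. Solutions in this manifold approach the cycle exponentially, with an asymptotic phase.

The perturbed cycle lies in $\{\tau=0\}$, since $\tau'=-\tau$. Its stable manifold $W$ has dimension $k+1$. The differential $d\tau$ is a left eigenvector of the monodromy with a multiplier smaller than one, so $W$ is transversal to $\{\tau=0\}$.

Choose two points of $W$ near the cycle, with $\tau=\tau_-<0$ and $\tau=\tau_+>0$. After blowing down, their orbits join at the chosen point of $\mathcal N$. They form an extremal on $[\tau_-,\tau_+]$, with $h\ne0$ for $\tau\ne0$.

Its control has the form (2). Indeed, $v$ is exponentially asymptotic in $s$ to a periodic curve that is $C^1$-close to $e^{-i\alpha s}$. The original time is given by
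$$t-t^*=\tau\,\Theta(s),\qquad\Theta(s)=\int_0^\infty e^{-r}\ell(s+r)\,dr,$$
where $\ell$ is evaluated along the orbit. The function $\Theta$ is exponentially asymptotic to a periodic function that is $C^1$-close to $1$. So passing from $-s$ to $\log|t-t^*|$ only reparametrizes the limit curve. Passing from $v$ to $u$ applies a diffeomorphism of the sphere, up to an error $O(\tau)$.

### 3.6. Proof of Theorem 2

We prove that the extremal just constructed is the unique minimizer. Let a small $\varepsilon$ bound the $C^4$ size of the perturbation, the distance of the chosen point of $\mathcal N$ from the origin, the distance of the two orbits from (12), and $|\tau_\pm|$. The constants below do not depend on $\varepsilon$.

*Normalization.* Move the chosen point to $\tau=0$, $z=0$. By a linear change of $z$ close to the identity, arrange that $g_i=\partial/\partial x_i$ there. Let $\psi^*$ be the adjoint variable at this point.

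Since $C=0$ at this point, the matrix $\partial_zh_i\cdot g_j$ is symmetric. Hence there is a symmetric matrix $S=O(\varepsilon)$ with $Sg_i=-\partial_zh_i$. Subtract from $\ell$ the total derivative of $\langle\psi^*,z\rangle+\frac12\langle Sz,z\rangle$. This does not change the minimizers, and it replaces $\psi$ by $\psi-\psi^*-Sz$.

Now the chosen point is the origin, $\partial_zh$ vanishes there, and the problem is still $O(\varepsilon)$-close to the model. Along the extremal,
$$|h|=\tau^2(1+O(\varepsilon)),\qquad|z|+|\psi|\lesssim|\tau|,\qquad|y|+|\eta|\lesssim\varepsilon|\tau| . \tag{13}$$

*Comparison.* Let $(z+w,\,v+\delta)$ be an admissible pair with the same endpoints and cost $\tilde J$. Write $w=(w_x,w_y)$. Integrating $d\langle\psi,w\rangle/d\tau$, we get the exact identity
$$J-\tilde J=\int\bigl(\langle h,\delta\rangle+\langle\partial_zh\cdot w,\delta\rangle+R\bigr)\,d\tau,$$
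where
$$R=\mathcal H(z+w,v+\delta)-\mathcal H(z,v+\delta)-\partial_z\mathcal H(z,v+\delta)\,w .$$

Since $|v|=1$ and $|v+\delta|\le1$, we have $\langle h,\delta\rangle\le-\frac12|h||\delta|^2$. From (9), (13) and the closeness to the model,
$$\partial_zh\cdot w=\tau Aw_x+O\bigl(|\tau|(\varepsilon|w|+|w_y|)\bigr),\qquad
R=-\tfrac12|Aw_x|^2+O\bigl(|w|(\varepsilon|w|+|w_y|)\bigr).$$
Therefore, with $L^2$ norms,
$$J-\tilde J\le-\tfrac12\|\tau\delta-Aw_x\|^2+O(\varepsilon)\bigl(\|\tau\delta\|^2+\|w\|^2\bigr)+O\bigl(\|w_y\|(\|\tau\delta\|+\|w\|)\bigr). \tag{14}$$

Let a dot here denote $d/d\tau$. The state equation gives
$$\dot w_x=\delta+O(|\tau\delta|+|w|),\qquad\dot w_y=O(|\tau\delta|+|w|).$$
For any function vanishing at $\tau_\pm$ we have $\|w\|^2=-2\int\tau\langle w,\dot w\rangle\,d\tau$, and hence the Hardy inequality $\|w\|\le2\|\tau\dot w\|$. Applying it to $w$ and to $w_y$, we find
$$\|w\|\lesssim\|\tau\delta\|,\qquad\|w_y\|+\|\tau\dot w_x-\tau\delta\|\lesssim\varepsilon\|\tau\delta\| . \tag{15}$$

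Moreover,
$$\int\langle Aw_x-\tau\dot w_x,\,w_x\rangle\,d\tau\ge\tfrac32\|w_x\|^2 .$$
Thus $\|w_x\|$, and then also $\|\tau\dot w_x\|$, is bounded by a constant times $\|\tau\dot w_x-Aw_x\|$. By (15), $\|\tau\delta\|\lesssim\|\tau\delta-Aw_x\|$. Inequality (14) now yields
$$\tilde J-J\gtrsim\|\tau\delta\|^2$$
for small $\varepsilon$.

The extremal has duration $O(\varepsilon)$ in *P1*. Any trajectory with the same endpoints and no greater duration stays in the coordinate neighbourhood, so it is one of the pairs considered above. This proves the first part of the theorem.

*The case $k=2$.* Now $\dim\mathcal N=2n-6$ and $\dim W=3$. Our extremals are parametrized by a point of $\mathcal N$ and two points of the corresponding manifold $W$, that is, by $2n$ parameters. Take a small closed ball of parameters. Let $\Psi$ be the continuous map that sends a parameter to the endpoints $(q_-,q_+)$.

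For the model, $\Psi$ is injective. Indeed, two extremals with the same endpoints have the same trajectory and control, because each is the unique minimizer. The difference $(\bar p,\bar\eta)$ of their adjoint variables satisfies
$$\bar\eta=\mathrm{const},\qquad\frac{d\bar p}{d\tau}=-\Bigl(\sum_l\bar\eta_l\tau^l,\ 0\Bigr),\qquad\bar p\parallel v .$$
Since $v$ makes infinitely many turns, both components of the polynomial $\bar p$ have infinitely many zeros. So $\bar p=0$ and $\bar\eta=0$, and the two parameters coincide.

An injective continuous map of a ball in $\mathbb R^{2n}$ has degree $\pm1$ at the image of the centre. For nearby systems $\Psi$ is uniformly close to the map of the model. Its image therefore contains a fixed open set $O_-\times O_+$. Theorem 2 is proved. ∎

### 3.7. Dimension three. Proof of Theorem 3

Let $n=3$, $k=2$. We return to *P1* and to the lift of Lemma 1, and shift time so that the zero of $h$ under study is $t=0$. We have to show that generically this zero is isolated. It remains to treat null covectors and case (b) of Lemma 2.

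**Null covectors.** Where $f_0,f_1,f_2$ are independent, define a 1-form $\omega$ by
$$\omega(f_0)=1,\qquad\omega(f_1)=\omega(f_2)=0 .$$
The duration of a trajectory equals $\int\omega$. The null covectors are the multiples of $\omega$ at the zeros of $d\omega$.

Take a chart centred at such a zero, in which the vectors $f_a(0)$ form the standard basis. The linear part of $d\omega$ is $\Omega_q=\det(Sq,\cdot,\cdot)$, where $S$ is a traceless matrix. We call the zero *regular* if $S$ is invertible and has no eigenvector $(1,e)$ with $|e|=1$.

Null covectors have codimension five. By (5), dependence of the fields raises the codimension to at least six. So does irregularity, because the second derivatives of the fields can produce any traceless $S$. Hence generically all null covectors lie over regular zeros, and these form a closed discrete set.

**Lemma 4.** *If $\lambda(0)$ is a null covector over a regular zero, then $|h(t)|\gtrsim t^2$ near $t=0$.*

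*Proof.* By the skew symmetry of $F$, the Hamiltonian $h_0+|h|$ is a constant $H_0$, and here $H_0\ne0$. Put $\pi=\lambda-H_0\,\omega$. Then $\pi(\dot q)=0$, the norm $|\pi|$ is comparable to $|h|$, and the adjoint equation gives
$$\dot\pi=-H_0\,d\omega(\dot q,\cdot)+O(|\pi|).$$
In particular $\pi=O(t^2)$.

Suppose that $|h(t_j)|=o(t_j^2)$ for some $t_j\to0$. We take $t_j=-\varepsilon_j<0$; the other side is treated in the same way. Along a subsequence, the curves $q(\varepsilon_js)/\varepsilon_j$ and $\pi(\varepsilon_js)/\varepsilon_j^2$ converge uniformly on $[-1,0]$ to Lipschitz curves $\bar q$ and $\bar\pi$. The velocity $\bar q'$ lies in $\{(1,v):|v|\le1\}$, and
$$\bar\pi'=-H_0\,\Omega_{\bar q}(\bar q',\cdot),\qquad\bar\pi(\bar q')=0,\qquad\bar\pi|_{s=-1}=\bar\pi|_{s=0}=0 .$$

Let $\bar\omega_q=\frac13\Omega_q(q,\cdot)$, so that $d\bar\omega=\Omega$. Then $(\bar\pi(\bar q))'=3H_0\,\bar\omega(\bar q')$, and therefore
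$$\int_{\bar q}\bar\omega=0 .$$
Write $\bar q(-1)=-U$, where $U=(1,v)$ and $|v|\le 1$.

If $|v|=1$, strict convexity of the disc forces $\bar q=sU$. Then $\bar\pi'=-H_0\,s\,\Omega_U(U,\cdot)$, so the boundary conditions give $\Omega_U(U,\cdot)=0$. This means $SU\parallel U$, which is excluded.

Let $|v|<1$. For smooth $w$ vanishing at the ends, the integral of $\bar\omega$ over the curve $sU+\delta w(s)$ equals
$$\delta\int\Omega_{sU}(w,U)\,ds+\frac{\delta^2}2\int\bigl(\Omega_{sU}(w,w')+\Omega_w(w,U)\bigr)ds+O(\delta^3).$$
This can be made negative with arbitrarily small $\delta$. That is clear if the first term does not vanish identically. Otherwise we use $\Omega_U\ne0$, and take for $w$ a fast rotation, in the suitable direction, in a plane where $\Omega_U$ is nonzero.

We obtain a curve from $-U$ to $0$ whose velocity lies strictly inside the cone $X_0>|(X_1,X_2)|$ and over which $\int\bar\omega=-c<0$. Correct its initial point by $o(1)$ and scale it by $\varepsilon_j$. For large $j$ it becomes, after reparametrization, an admissible trajectory from $q(t_j)$ to $q(0)$. By Stokes' theorem its duration is $\varepsilon_j-(c+o(1))\varepsilon_j^3$. This contradicts optimality. ∎

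Thus the zero is isolated. Since $|\dot h|\lesssim|t|$, we also get $|\dot u|\le|\dot h|/|h|\lesssim1/|t|$.

**Case (b).** Near $\lambda(0)$ the matrix $C$ is multiplication by $ic$, $c\ne0$. Write
$$b=-ic(1-\Delta)e,\qquad e=(e_1,e_2)=\exp(i\varphi).$$
Here $\Delta$ and $\varphi$ are smooth real functions on a neighbourhood in $T^*M$, and $\Delta=0$ at $\lambda(0)$. With $\vec h_a$ the Hamiltonian fields, put
$$\mathcal X=\vec h_0+e_1\vec h_1+e_2\vec h_2,\qquad\mathcal Y=-e_2\vec h_1+e_1\vec h_2,\qquad\kappa=\mathcal Y\Delta+\mathcal X\varphi .$$

**Lemma 5.** *If zeros of $h$ accumulate at $t=0$, then at $\lambda(0)$*
$$\mathcal X\Delta=\mathcal X^2\Delta=\kappa\,\mathcal X^3\Delta=0 .$$

*Proof.* By Lemma 2, $\Delta\le0$ at every zero of $h$ near $t=0$. By (1), $u=(1-\Delta)e$ almost everywhere on the zero set, so $\Delta=0$ and $u=e$ there. We may thus write $u=\exp(i\theta)\,e$, where $\theta\to0$ as $t\to0$. Equation (1) gives
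$$\dot\rho=-c(1-\Delta)\sin\theta,\qquad\rho(\dot\theta+\dot\varphi)=c\bigl(1-(1-\Delta)\cos\theta\bigr), \tag{16}$$
the second equation being used where $\rho>0$.

For a smooth function $g$ we have $\dot g=\mathcal Xg+\sin\theta\,\mathcal Yg+O(\theta^2)$. Put $\hat g=-\mathcal Yg/(c(1-\Delta))$. Then
$$(g-\rho\hat g)^{\cdot}=\mathcal Xg+O(\rho+\theta^2). \tag{17}$$
Next put
$$\mu=\hat\Delta+\mathcal X\varphi/c,\qquad \mathcal I=\rho-(1-\Delta)\langle e,h\rangle-\tfrac12\mu\rho^2 .$$
Differentiation using (1) gives
$$\dot{\mathcal I}=\rho\bigl(\mathcal X\Delta+O(\rho+\theta^2)\bigr),\qquad
\bigl(\langle ie,h\rangle/c\bigr)^{\cdot}=\Delta-(1-\cos\theta)+O(\rho). \tag{18}$$
Both differentiated functions vanish at the zeros of $h$.

Suppose the lemma is false. Let $N$ be the least index for which $a=\mathcal X^N\Delta/N!$ is nonzero at $\lambda(0)$. Then either $N\le2$, or $N=3$ and $\kappa\ne0$.

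Let $t_j\ne0$ be a zero of $h$ close to $0$, and let $r=|t_j|$. All integrals and suprema below are taken over the interval between $t_j$ and $0$. Put $R=\sup\rho$ and $E=\operatorname{ess\,sup}(\rho+\theta^2)$. Iterating (17), we get
$$\Delta=at^N+\hat\Delta\rho+O(r^{N+1}+rE),\qquad\mathcal X\Delta=Nat^{N-1}+O(r^N+E). \tag{19}$$

On a component of $\{\rho>0\}$, the supremum of $|\theta|$ is reached either where $\dot\theta=0$ or in the limit at an end. At an end, $1-(1-\Delta)\cos\theta=0$ by Lemma 2. In both cases, using (16) in the first, $\theta^2\lesssim|\Delta|+\rho$ at that point. Hence $E\lesssim r^N+R$.

We claim that $R\lesssim r^N$. By (16), $R\lesssim r\sqrt E$, so $R\lesssim r^{1+N/2}+r^2$. This proves the claim for $N\le2$.

For $N=3$ and $R>0$, consider a maximum point of $\rho$. There $\theta=0$, and (19) gives
$$\mathcal I=R\bigl((\hat\Delta-\mu/2)R+O(r^3+rE)\bigr).$$
On the other hand, $|\mathcal I|\lesssim rR(r^2+E)$ by (18) and (19). The coefficient $\hat\Delta-\mu/2$ tends to $-\kappa/(2c)\ne0$. So $R\lesssim r^3+rR$, which proves the claim. In all cases $E\lesssim r^N$.

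Since $\Delta(t_j)\le0$, formula (19) shows that $at^N<0$ inside our interval. Integrating the second identity in (18) now gives $\int\rho\gtrsim r^{N+1}$. As $\rho\lesssim r^N$, it follows that
$$\int\rho\,|t|^{N-1}\gtrsim r^{2N}.$$
Integrating the first identity in (18) gives
$$\int\rho\,|t|^{N-1}\lesssim r^N\int\rho\lesssim r^{2N+1}.$$
This is a contradiction as $r\to0$. ∎

It remains to see that the conditions of Lemma 5 do not occur generically. Fix $e$ at its value at $\lambda(0)$, and use the basis $U=(1,e)$, $U'=(0,ie)$, $U''=(0,e)$ of $\mathbb R^3$. If $f_U(q)=0$, the codimension is at least six by (8).

Let $f_U(q)\ne0$. The conditions $h=0$, $F\in\mathcal P$ on the 1-jet have codimension at least three. To first order at $\lambda(0)$,
$$F(U,U')=c\Delta,\qquad F(U,U'')=c\,(\varphi-\varphi(0)).$$
In a chart centred at $q$, choose a linear function $l$ with $l(f_U(q))=1$ and a constant vector $w$ with $\lambda(w)=1$. We vary one of the fields $f_{U'},f_{U''}$ and keep the other two basis fields fixed.

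- Adding $\varepsilon\,l^{j+1}w$ to $f_{U'}$ changes $\mathcal X^j\Delta$ by $\varepsilon(j+1)!/c$. It does not change $\mathcal X^i\Delta$ for $i<j$, nor $\kappa$ if $j\ge2$.
- Adding $\varepsilon\,l^2w$ to $f_{U''}$ changes $\kappa$ by $2\varepsilon/c$ and does not change $\mathcal X\Delta$.

So each of the systems
$$\mathcal X\Delta=\mathcal X^2\Delta=\mathcal X^3\Delta=0\qquad\text{and}\qquad\mathcal X\Delta=\kappa=\mathcal X^2\Delta=0$$
imposes three independent conditions on the higher jets. The total codimension is at least $6=2n$.

Hence for a generic system all zeros of $h$ are isolated, so there are finitely many. Lemmas 2 and 4 describe the control near each of them. Theorem 3 is proved. ∎
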